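\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\tet}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Undesirable goods in multidimensional screening: generic profitability and sharp bounds on the gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist may add to her goods a costless characteristic that agents dislike. Lachapelle and Santambrogio proved that this raises her profit for some joint distributions of types and aversions. We show how often it does, and by how much. Utilities are linear, types have a positive density on a bounded convex domain of any dimension, and the cost is smooth, strictly convex and superlinear, with interior efficient qualities. For any non-degenerate law of aversions, the joint densities with the given marginals for which undesirable goods pay form an open and dense set in total variation. If aversions differ by a factor of at most $e^L$, the profit is multiplied by at most $1+L/4$, and no smaller factor works for all densities and costs. As $L\to\infty$, the best profit over all joint distributions falls short of the first-best surplus by $(\Gamma+o(1))/L$. We identify the constant $\Gamma>0$, in closed form on straight rectangles.
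\end{abstract}

\noindent{\bf Keywords:} adverse selection, costly screening, nonlinear pricing, surplus extraction, optimal stopping.

\section{Introduction}

The theory of pricing by a monopolist who does not observe the tastes of her customers was developed by Mussa \& Rosen \cite{MR}, and carried over to multidimensional types by Armstrong \cite{Arm} and Rochet \& Chon\'e \cite{RC}. Lachapelle \& Santambrogio \cite{LS} added to this model an \emph{undesirable quality}, such as the variance of a lottery. It costs nothing to produce, and each agent has a private aversion to it. Their main result \cite[Proposition 4.1 and Corollary 4.2]{LS} concerns the quadratic cost. If the classical solution is $C^1$ and excludes an open set of agents, then there is a joint density of types and aversions for which the seller uses the undesirable quality. That density is built for the purpose, and the gain comes from a small perturbation. Are such densities exceptional? And how large can the gain be?

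Most later work asks whether the gain is positive. Yang \cite{Y1} proves, for general utilities and a one-dimensional productive component, that costly instruments are useless when the aversion is stochastically nonincreasing in the type. He also gives a partial converse, in which the utility functions are chosen to suit the distribution. For one-dimensional types he obtains further criteria in terms of elasticities \cite{Y2}. Gauthier \& Laroque \cite{GL} characterize the deterministic optima that a local randomization improves.

The closest quantitative result we know is due to Liu, Shan \& Wang \cite{LSW}. For one indivisible good, a menu of $k$ pairs of prices and waiting times earns at most $k$ times the revenue of a posted price, and this is tight. Two other papers contain relatives of the effect behind our last theorem. Chawla, Goldner, Miller \& Pountourakis \cite{CGMP} extract nearly all the surplus of a sufficiently risk averse buyer of one good. Frankel \& Kartik \cite{FK} show that signaling wastes little when its cost varies steeply with the type. To our knowledge, the three results below are new even in dimension one.

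We keep the linear utilities of \cite{LS} and allow a class of convex costs that contains the quadratic one (see Section \ref{s:model}). The types have a positive density $f$ on a bounded convex domain of $\R^d$, $d\ge1$. We assume no regularity of $f$ or of the classical solution, and no exclusion.

\smallskip\noindent$\bullet$ \emph{Profitability is generic} (Theorem \ref{t:gen}). Prescribe the law of the aversion as well as $f$. Unless this law is a Dirac mass, undesirable goods raise the profit for an open and dense set, in total variation, of joint densities with these marginals.

\smallskip\noindent$\bullet$ \emph{The gain has a sharp bound that does not depend on the dimension} (Theorem \ref{t:ratio}). Let $L$ be the logarithm of the ratio of the largest aversion to the smallest. The profit is multiplied by at most $1+L/4$. For every $d$ and $L$, this factor is the best one valid for all densities and costs.

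\smallskip\noindent$\bullet$ \emph{The first best is approached at the exact rate $1/L$} (Theorem \ref{t:rate}). For fixed $f$ and cost, the best profit over all joint densities is the first-best surplus minus $(\Gamma+o(1))/L$. On a straight rectangle $\Gamma=(\int\sqrt p\,)^2$, where $p$ is the density of the first-best surplus of a random agent.

\smallskip
Section \ref{s:model} sets up the two problems. Sections \ref{s:gen}, \ref{s:ratio} and \ref{s:rate} prove the three theorems and can be read independently. Section \ref{s:conc} comments on their scope.

\section{The classical problem and its extension}\label{s:model}

\step{Standing assumptions}
The set of types $\Om\subset\R^d_+$ is bounded, open and convex. The probability density $f$ on $\Om$ is positive almost everywhere, and $f$ also denotes the corresponding measure. The cost $C:\R^d_+\to\R_+$ is $C^1$, strictly convex and superlinear, with $C(0)=0$. The first-best surplus
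\[S(\tet)=\max_{x\in\R^d_+}\big(\tet\cdot x-C(x)\big)\]
is then convex and $C^1$ on $\R^d$, and the efficient quality is $\nabla S(\tet)$. We assume that its coordinates are positive for $\tet\in\Om$. It follows that $\nabla C(\nabla S(\tet))=\tet$ on $\Om$, so $S$ is strictly convex there. All this holds for $C(x)=\sum_kx_k^n/n$ with $n\geq2$, and $n=2$ is the cost of \cite{LS}. We put
\[m=\inf_\Om S,\qquad M=\sup_\Om S,\qquad \Pi^*=\int_\Om Sf\,d\tet .\]
Since $\nabla S\ne0$, we have $m<S<M$ on $\Om$.

\step{The two problems}
An agent has a type $\tet\in\Om$ and an aversion $\beta$ in a compact interval $A\subset\R_+$; the parameter of \cite{LS} is $\alpha=-\beta$. A contract $(x,y,t)\in\R^d_+\times\R_+\times\R$ gives him the utility $\tet\cdot x-\beta y-t$ and gives the seller the profit $P=t-C(x)$. A \emph{mechanism} is a Borel assignment of contracts to agents such that nobody prefers the contract of another agent (IC) or the null contract (IR). We write $w$ for the utility of an agent from his own contract. Any compact menu containing the null contract yields a mechanism, by measurable selection.

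Let $h$ be a probability measure on $\Om\times A$. Its first marginal will always be $f$. The value $\Pi_R(h)$ of the \emph{extended problem} is the supremum of $\int P\,dh$ over mechanisms. The value $\Pi_D$ of the \emph{classical problem} is the supremum over mechanisms that depend only on $\tet$ and have $y=0$. For these the utility is a convex nondecreasing function $v(\tet)\geq0$, and the profit is
\[J_D(v)=\int_\Om\big(\tet\cdot\nabla v-v-C(\nabla v)\big)f\,d\tet .\]
The unit of $y$ is arbitrary. Hence, when $\min A>0$, we may take $A=[1,e^L]$, and we call $L$ the \emph{spread}.

\step{Reduction to bounded menus}
Given a mechanism, keep only its contracts with $P\ge0$ and $y\le n$, take the closure and add the null contract. This menu is compact, since $C(x)\le t\le\tet\cdot x$ bounds $|x|$ by a constant $R=R(\Om,C)$. Agents whose contract survives may keep it, and the others yield a nonnegative profit. Letting $n\to\infty$, we see that in both problems it suffices to consider mechanisms with
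\begin{equation}\label{e:bdd}
0\le P\le M,\qquad |x|\le R .
\end{equation}
In particular, $\Pi_R$ is Lipschitz continuous in total variation.

\begin{prop}\label{p:class}
The classical problem has an $R$-Lipschitz solution $\bar v$, and $\Pi_D>m$.
\end{prop}
\begin{proof}
By \eqref{e:bdd} there is a bounded, $R$-Lipschitz maximizing sequence. A subsequence converges uniformly, and by convexity its gradients converge almost everywhere. The limit is a solution. Next, $\nabla C(\nabla S)=\tet$ gives
\[J_D\big((1-\eps)(S-m)\big)=m+\eps(\Pi^*-m)+o(\eps),\]
and $\Pi^*>m$.
\end{proof}

\section{When the undesirable quality pays: the generic case}\label{s:gen}

Let $g$ be a probability measure on $A$. Let $\mathcal H(f,g)$ be the set of probability measures with marginals $f$ and $g$ that have a density with respect to $f\otimes g$. We give it the total variation distance.

\begin{thm}\label{t:gen}
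Under the standing assumptions, if $g$ is not a Dirac mass, then $\{h\in\mathcal H(f,g):\Pi_R(h)>\Pi_D\}$ is open and dense in $\mathcal H(f,g)$.
\end{thm}

Taking for $g$ any density, we recover the main result of \cite{LS} without its hypotheses on $\bar v$. The condition on $g$ is necessary: if $\beta$ is known, the seller does at least as well with $(x,0,t+\beta y)$ as with $(x,y,t)$.

We shall add a single undesirable good to the classical menu. To choose it, define the classical tariff, the markup, and the loss to an agent from buying $x$:
\[\bar t(x)=\sup_{\tet\in\Om}\big(\tet\cdot x-\bar v(\tet)\big),\qquad \pi=\bar t-C,\qquad D(\tet,x)=\bar v(\tet)+\bar t(x)-\tet\cdot x .\]
We have $D\geq0$, with equality exactly when $x\in\partial\bar v(\tet)$. The next statement finds agents whom a discount of order $r^2$ moves to a good whose markup is higher by order $r$.

\begin{prop}\label{p:key}
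There are $x_0\in\R^d_+$ and $c>0$ such that $\{\tet\in\Om:D(\tet,x_0)=0\}$ is negligible and, for all small $r>0$, the set
\[F_r=\big\{\tet\in\Om:\ D(\tet,x_0)<2r^2,\ \ \pi(\nabla\bar v(\tet))<\pi(x_0)-cr\big\}\]
has positive measure.
\end{prop}
\begin{proof}
Extend $\bar v$ continuously to $\overline\Om$ and by $+\infty$ outside. We use Minty's parametrization \cite[Section 31]{Roc}: each $z\in\R^d$ is uniquely $\tet(z)+x(z)$ with $x(z)\in\partial\bar v(\tet(z))$, and both maps are $1$-Lipschitz. The set $Z=\{z:\tet(z)\in\Om\}$ is open. It is connected, because $z\mapsto\tet(z)$ maps it properly onto $\Om$ with convex fibres.

The function $\varphi(z)=\pi(x(z))$ is Lipschitz on $Z$. If it were constant, all agents would yield the same profit. This profit would be at most $m$, contrary to Proposition \ref{p:class}. So $\nabla\varphi\ne0$ on a set of positive measure. Only countably many goods $x$ have a non-negligible bunch $\{D(\cdot,x)=0\}$, and $\nabla\varphi=0$ almost everywhere on each level set of $\varphi$. We can therefore choose $z_0\in Z$ such that $\nabla\varphi(z_0)\neq0$ and $x_0=x(z_0)$ has a negligible bunch.

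Put $c=|\nabla\varphi(z_0)|/2$ and $z_r=z_0-r\nabla\varphi(z_0)/(2c)$. Write $\tet_r=\tet(z_r)$ and $x_r=x(z_r)$. For small $r>0$ we have $\pi(x_r)<\pi(x_0)-cr$ and
\[D(\tet_r,x_0)\le D(\tet_r,x_0)+D(\tet_0,x_r)=(\tet_r-\tet_0)\cdot(x_r-x_0)\le r^2 .\]
On $\partial\bar v(\tet_r)$ the function $\pi(x)=\tet_r\cdot x-\bar v(\tet_r)-C(x)$ is concave. This set is the convex hull of the limits of gradients at $\tet_r$ \cite[Theorem 25.6]{Roc}, so one such limit $x'$ has $\pi(x')\le\pi(x_r)$. Hence $F_r$ contains a point of differentiability of $\bar v$. It contains all nearby points of differentiability too, since $\nabla\bar v$ is continuous on its domain \cite[Theorem 25.5]{Roc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
Openness follows from the continuity of $\Pi_R$. For density, fix $h\in\mathcal H(f,g)$. Choose $0\le\beta_0<\beta_1$ and $\eta>0$ such that $g$ gives mass at least $\eta$ to each of $\{\beta\le\beta_0\}$ and $\{\beta\ge\beta_1\}$. Let $g_0$ and $g_1$ be the two conditional laws.

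\step{The new good}
Add to the classical menu the contract
\[\big(x_0,\ y,\ \bar t(x_0)-\beta_1y\big),\qquad y=\frac{2r^2}{\beta_1-\beta_0},\]
and let agents take it only if they strictly prefer it, that is, if $(\beta_1-\beta)y>D(\tet,x_0)$. This requires $\beta<\beta_1$ and $\tet\in N_r:=\{D(\cdot,x_0)<\beta_1y\}$. It does happen if $\beta\le\beta_0$ and $\tet\in F_r$. Note that $F_r\subset N_r$ and that $f(N_r)\to0$ as $r\to0$.

\step{The new distribution}
For small $r$ put $\delta=f(N_r)/\eta<1$ and consider
\[(1-\delta)\,h|_{(\Om\setminus N_r)\times A}+f|_{F_r}\otimes g_0+f|_{N_r\setminus F_r}\otimes g_1 .\]
The first marginal of this measure is at most $f$, with equality on $N_r$. The second is at most $(1-\delta)g+f(N_r)g/\eta=g$. Adding the normalized product of the two missing marginals gives $h_r\in\mathcal H(f,g)$, and $h_r\to h$.

Under $h_r$, the agents who switch are almost surely those with $\tet\in F_r$. Each yields $\pi(x_0)-\beta_1y$ instead of $\pi(\nabla\bar v(\tet))$. Therefore
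\[\Pi_R(h_r)-\Pi_D\ge f(F_r)\Big(cr-\frac{2\beta_1r^2}{\beta_1-\beta_0}\Big),\]
which is positive for small $r$.
\end{proof}

\section{How much it pays: the case of a given spread}\label{s:ratio}

\begin{thm}\label{t:ratio}
Under the standing assumptions, every $h$ on $\Om\times[1,e^L]$ satisfies
\[\Pi_R(h)\le\Big(1+\frac L4\Big)\Pi_D .\]
For every $d\ge1$ and $L>0$, the supremum of $\Pi_R(h)/\Pi_D$ over all admissible $\Om$, $f$, $C$ and all such densities $h$ equals $1+L/4$.
\end{thm}

The difficulty is that the classical solution is unknown in several dimensions, so we work with its Lagrange multipliers. It is standard to read them as a flow between types (see \cite{CDW}). We normalize this flow to a Markov chain and associate an optimal stopping problem with each pair $(P,y)$. Its value is a convex function of two variables, whatever $d$ is, and the constant $1/4$ comes from an inequality for such functions.

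Let $\mathcal U$ be the class of functions
\[U(P,y)=\max\Big\{0,\ \max_k(\gamma_k-a_kP-b_ky)\Big\},\qquad (P,y)\in\R^2_+,\]
with finitely many pieces, where $0<a_k\le b_k\le e^La_k$. It is stable under nonnegative linear combinations. The open quadrant splits into polygonal cells on which $U$ is affine, separated by edges. For all but finitely many $P>0$, the map $y\mapsto-\partial_PU(P,y)$ is a step function on $(0,\infty)$. Let $I_U(P)$ be its initial value plus the sum of its upward jumps. Thus $I_U(P)$ is at least the maximum of this step function.

\begin{prop}\label{p:plane}
Every $U\in\mathcal U$ satisfies $\int_0^\infty I_U(P)\,dP\le(1+L/4)\,U(0,0)$. Moreover, suppose that $U=\sum_i\nu_iU_i$ on a strip $J\times\R_+$, where $J$ is an open interval, the sum is finite, $\nu_i\ge0$ and $U_i\in\mathcal U$. Then $I_U=\sum_i\nu_iI_{U_i}$ almost everywhere on $J$.
\end{prop}
\begin{proof}
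Consider a non-vertical edge $e$, with $-\nabla U=(a,b)$ below it and $-\nabla U=(a',b')$ above it. By convexity $b'<b$, and the edge has slope
\[\frac{dy}{dP}=\frac{a'-a}{b-b'} .\]
So the jump $a'-a$ has the sign of the slope. For all but finitely many $P$, the edges of the various $U_i$ through any point $(P,y)$ are collinear. Their jumps then have the same sign, which proves the second assertion.

For the first, the initial values integrate to $U(0,0)$. Let $e$ be an edge with $a'>a$. Then $a,b,a',b'$ are all positive, and along $e$ the function $U$ decreases at the rate $(a'b-ab')/(b-b')$ per unit of $P$. Let $J_e\subset[0,U(0,0)]$ be the interval of values of $U$ on $e$. The contribution of $e$ to the integral is
\[\frac{(a'-a)(b-b')}{a'b-ab'}\,|J_e|=\frac{(1-\xi)(1-\xi')}{1-\xi\xi'}\,|J_e|,\qquad \xi=\frac a{a'},\quad \xi'=\frac{b'}b .\]
Put $\Delta_e=-\log(\xi\xi')=\log(b/a)-\log(b'/a')>0$. Since $\xi+\xi'\ge2\sqrt{\xi\xi'}$,
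\[\frac{(1-\xi)(1-\xi')}{1-\xi\xi'}\le\frac{1-\sqrt{\xi\xi'}}{1+\sqrt{\xi\xi'}}=\tanh\frac{\Delta_e}4\le\frac{\Delta_e}4 .\]
For $\ell>0$, the level line $\{U=\ell\}$ is the graph of a convex function of $y$, whose slopes $-b_k/a_k$ lie in $[-e^L,-1]$. Each edge $e$ as above with $\ell$ in the interior of $J_e$ meets this line at a different corner, where $\log(b/a)$ drops by $\Delta_e$. The sum of these $\Delta_e$ is thus at most $L$. Integrating in $\ell$ gives $\sum_e\Delta_e|J_e|\le L\,U(0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ratio}]
Fix a mechanism satisfying \eqref{e:bdd}, and $\eps\in(0,1)$.

\step{Reduction to finitely many agents}
Partition $\Om$, up to a null set, into finitely many Borel sets $\Om_i$ of diameter at most $\eps$ and mass $f_i>0$. In each $\Om_i\times A$ choose an agent $(\tet_i,\beta_i)$ whose profit $P_i$ is at least the $h$-average over this set. Then
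\begin{equation}\label{e:avg}
\int P\,dh\le\sum_if_iP_i .
\end{equation}
Let $x_i,y_i,w_i$ be his qualities and utility, and put $G_{ik}=\tet_i\cdot x_k-C(x_k)$. Then (IC) gives
\begin{equation}\label{e:IC}
G_{ik}\le w_i+P_k+\beta_iy_k,\qquad\text{with equality if }i=k .
\end{equation}

Let $\Lambda$ be the value of the following feasible and bounded linear program: maximize $\sum_if_i(\sum_k\mu_{ik}G_{ik}-v_i)$ over $\mu_{ik}\ge0$ and $v_i\ge0$, subject to
\[\sum_k\mu_{ik}\le1,\qquad v_j\ge v_i+\sum_k\mu_{ik}(G_{jk}-G_{ik})\qquad\text{for all }i,j .\]
Take a solution and put $\hat x_i=\sum_k\mu_{ik}x_k$ and $\hat t_i=\tet_i\cdot\hat x_i-v_i$. These classical contracts satisfy (IC) and (IR) for the types $\tet_i$. Since $C$ is convex and $C(0)=0$, their profits $\hat P_i$ satisfy $\sum_if_i\hat P_i\ge\Lambda$.

To return to $f$ we use the profit-sharing device of \cite{MP}. Offer the null contract and the goods $\hat x_i$ at the prices $\hat t_i-\sqrt\eps\,\hat P_i$. Suppose that $\tet\in\Om_i$ chooses the option $k$, possibly the null one. Comparing this choice with the constraint for $\tet_i$ gives $\sqrt\eps\,(\hat P_i-\hat P_k)\le(\tet-\tet_i)\cdot(\hat x_k-\hat x_i)\le2R\eps$. Hence
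\begin{equation}\label{e:nudge}
\Pi_D\ge(1-\sqrt\eps)\,(\Lambda-2R\sqrt\eps).
\end{equation}
By \eqref{e:avg} and \eqref{e:nudge}, it is enough to prove that $\sum_if_iP_i\le(1+L/4)\Lambda$.

\step{The Markov chain of the multipliers}
Linear programming duality provides nonnegative numbers $\lambda_i$, $\lambda_{ij}$, $\Phi_i$ such that $\sum_i\Phi_i=\Lambda$ and, for all $i,k$,
\begin{equation}\label{e:dual}
n_i:=f_i+\sum_j\lambda_{ij}=\lambda_i+\sum_j\lambda_{ji},\qquad n_iG_{ik}-\sum_j\lambda_{ij}G_{jk}\le\Phi_i .
\end{equation}
Summing the equalities gives $\sum_i\lambda_i=1$. Let $X$ be the Markov chain with initial law $(\lambda_i)$ that moves from $i$ to $j$ with probability $Q_{ij}=\lambda_{ij}/n_i$, and is killed at $i$ with the remaining probability $f_i/n_i>0$. As $n=\lambda+nQ$ and $I-Q$ is invertible, $n_i$ is the expected number of visits to $i$. So the last state visited is $i$ with probability $f_i$.

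Call a vector $N$ \emph{excessive} if $N\ge QN$; by iteration this implies $N\ge0$. Define $H$ by $(H-QH)_i=\Phi_i/n_i$. Then $\sum_i\lambda_iH_i=\Lambda$. The vector $H$ is excessive, and by \eqref{e:dual} so is $(H_i-G_{ik})_i$ for every $k$.

\step{A family of stopping problems}
For $(P,y)\in\R^2_+$, let the reward for stopping at $i$ be
\[r_i(P,y)=H_i-w_i-P-\beta_iy .\]
For a set of states $T$, let $\tau_T\geq0$ be the first time at which $X\in T$, with $\tau_T=\infty$ if there is none. Put
\[U_i(P,y)=\max_T\ \mathbb E_i\big[r_{X_{\tau_T}}(P,y)\,;\ \tau_T<\infty\big],\qquad U=\sum_i\lambda_iU_i .\]
The affine piece given by $T$ has $a=\mathbb P_i(\tau_T<\infty)\le1$ and $a\le b\le e^La$, and it vanishes identically if $a=0$. Hence the $U_i$ and $U$ belong to $\mathcal U$.

By the basic theorem of optimal stopping \cite[Chapter III]{DY}, the vector $(U_i)$ is the least excessive majorant of $(r_i)$, and $U_i=\max\{r_i,\sum_jQ_{ij}U_j\}$. Since $w_i\ge0$, the vector $H$ majorizes $r(0,0)$, so
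\begin{equation}\label{e:U0}
U(0,0)\le\Lambda .
\end{equation}
By \eqref{e:IC}, the excessive vector $(H_i-G_{ik})_i$ majorizes $r(P_k,y_k)$, with equality at $k$. So $U_k=r_k$ at $(P_k,y_k)$, and
\[P_k\le P_k^+:=\sup\{P\ge0:\ U_k(P,y)=r_k(P,y)\text{ for some }y\ge0\}.\]

\step{Counting the agents who yield more than $P$}
Let $J\subset\R_+$ be an open interval containing none of the $P_i^+$. The set $T=\{i:P^+_i>P\}$ is the same for all $P\in J$. For $i\notin T$ we have $U_i=\sum_jQ_{ij}U_j$ on the whole strip $J\times\R_+$. Iterating this identity gives
\[U=\sum_{i\in T}\nu_iU_i\quad\text{on }J\times\R_+,\qquad \nu_i=\mathbb P(\tau_T<\infty,\ X_{\tau_T}=i).\]
Let $i\in T$ and $P\in J$. There is a point $(P',y')$ with $P'>P$ at which $U_i=r_i$. The piece $r_i$ has $a=1$, so at $(P,y')$ every piece of $U_i$ with $a<1$ lies strictly below it. Thus $-\partial_PU_i=1$ near $(P,y')$, and $I_{U_i}(P)\ge1$ whenever it is defined. By Proposition \ref{p:plane}, for almost every $P\in J$,
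\[I_U(P)\ge\sum_{i\in T}\nu_i=\mathbb P(X\text{ visits }T)\ge\sum_{i\in T}f_i\ge\sum_{i:\,P_i>P}f_i .\]
The middle inequality holds because the last state of $X$ has law $(f_i)$. Integrating over $P>0$, and using Proposition \ref{p:plane} and \eqref{e:U0}, we get $\sum_if_iP_i\le(1+L/4)\Lambda$. This proves the upper bound.

\step{Optimality of the constant}
We use a truncated equal-revenue law. Put $\rho=e^{L/2}$ and take $0<\eps<\rho-1$. Let $\tet_1$ have density $\tet_1^{-2}$ on $(1,\rho)$ and $1/(\rho\eps)$ on $(\rho,\rho+\eps)$. Let the other coordinates be independent and uniform on $(0,\eps)$, and take $C(x)=\sum_kx_k^n/n$.

An accepted contract with $P\geq0$ has $\max_kx_k\le R_n:=(n(\rho+d\eps))^{1/(n-1)}$, and $R_n\to1$. On each line parallel to the first axis, a classical mechanism induces a one-dimensional mechanism with allocation $x_1$ and payment $t-\sum_{k\ge2}\tet_kx_k$. Posted prices maximize the revenue in one dimension \cite{My}, and here they earn at most $1+\eps$ per unit. Hence $\Pi_D\le R_n(1+d\eps)$.

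In the extended problem sell only $x=(1,0,\dots,0)$, with the options
\[(y,t)=\Big(\frac1{2s},\frac s2\Big)\quad(1\le s\le\rho),\qquad (y,t)=(0,\rho-\eps).\]
In the first family, $t+\beta y$ is minimal at $s=\sqrt\beta$, where it equals $\sqrt\beta$. Given $\tet$, let $\sqrt\beta$ be uniform on $(\max\{1,\tet_1-\eps\},\tet_1)$ if $\tet_1<\rho$, and on $(\rho-\eps,\rho)$ otherwise. Everybody buys. The first group pays at least $(\tet_1-\eps)/2$ and the second pays $\rho-\eps$. Thus
\[\Pi_R(h)\ge\int_1^\rho\frac{s-\eps}{2s^2}\,ds+\frac{\rho-\eps}\rho-\frac1n\ge1+\frac L4-2\eps-\frac1n .\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\section{How much it pays: the case of a large spread}\label{s:rate}

We now fix $\Om$, $f$ and $C$, and study
\[\Pi_L=\sup\big\{\Pi_R(h):\ h\text{ a density on }\Om\times[1,e^L]\text{ with first marginal }f\big\}.\]
Since $\partial_1S>0$, the law of $S(\tet)$ under $f$ has a density $p$ on $(m,M)$. Let $\Sigma$ be the set of functions $\sigma:\Om\to[0,1]$ that can be written, near each point, as $\psi\circ S$ with $\psi$ nondecreasing. For such a function, $\sigma'(\tet):=\psi'(S(\tet))$ is defined and finite almost everywhere. Put
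\[\Gamma=\inf_{\sigma\in\Sigma}\int_\Om\frac f{\sigma'}\,d\tet .\]

\begin{thm}\label{t:rate}
Under the standing assumptions, $\Pi^*-\Pi_L\le(M-m)/L$ for all $L>0$, and
\[\lim_{L\to\infty}L\,(\Pi^*-\Pi_L)=\Gamma>0 .\]
Suppose moreover that the sets $\{\tet\in\Om:S(\tet)>s\}$ are connected. Then
\[\Gamma=\Big(\int_m^M\sqrt{p(s)}\,ds\Big)^2 ,\]
and any densities $h_L$ on $\Om\times[1,e^L]$ with $\Pi_R(h_L)=\Pi_L-o(1/L)$ satisfy
\[\int\Big|\frac{\log\beta}L-\psi^*(S(\tet))\Big|\,dh_L\longrightarrow0,\qquad\text{where }\ \psi^*(s)=\frac{\int_m^s\sqrt p}{\int_m^M\sqrt p}\,.\]
\end{thm}

The interval $[0,\kappa]$ contains intervals of arbitrarily large spread, so the next corollary is immediate.

\begin{coro}
If $A=[0,\kappa]$ with $\kappa>0$, as in \cite{LS}, then the supremum of $\Pi_R(h)$ over densities with first marginal $f$ is the first-best surplus $\Pi^*$.
\end{coro}

The connectedness condition holds on every straight rectangle (one with edges parallel to the axes), and so always when $d=1$. Indeed, any two types are joined to their coordinatewise maximum by segments along which $S$ does not decrease. For the example of \cite{LS}, with $f=1$ on $(1,2)$ and quadratic cost, we find $\Pi_D=2/3$, $\Pi^*=7/6$ and $\Gamma=\frac49(2\sqrt2-1)^2$.

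We first describe the contracts. Agents get nearly efficient qualities and almost no rent. The undesirable quality costs its buyer an amount of order $1/L$, and it deters higher types because their aversion is much larger.

\begin{prop}\label{p:constr}
Let $\sigma\in\Sigma$ be positive. Suppose that its local representatives $\psi$ are $C^2$ with $L\psi'^2+\psi''\ge0$, and that $\inf_\Om\sigma'>0$. Then
\[\Pi_L\ge\Pi^*-\frac1L\int_\Om\frac f{\sigma'}\,d\tet .\]
\end{prop}
\begin{proof}
The function $B=e^{L\sigma}$ is locally an increasing convex function of $S$. So it is strictly convex on $\Om$, and $\nabla B=L\sigma'B\,\nabla S$. For each $\zeta\in\Om$ offer the contract
\[x=\nabla S(\zeta),\qquad y=\frac1{L\sigma'(\zeta)B(\zeta)},\qquad t=\zeta\cdot x-\frac1{L\sigma'(\zeta)} .\]
These contracts form a bounded set; take its closure and add the null contract. The contract $\zeta$ yields the profit $S(\zeta)-1/(L\sigma'(\zeta))$, which is bounded and continuous in $\zeta$. It gives the agent $(\tet,\beta)$ the utility
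\[y\,\big(B(\zeta)+\nabla B(\zeta)\cdot(\tet-\zeta)-\beta\big).\]
Given $\tet$, let $\beta$ be uniform on $(\max\{1,B(\tet)-\delta\},B(\tet))$. The contract $\zeta=\tet$ gives positive utility. So the chosen contract is a limit of contracts $\zeta$ with positive utility, and these satisfy
\[B(\tet)-B(\zeta)-\nabla B(\zeta)\cdot(\tet-\zeta)<\delta .\]
The left side is continuous in $\zeta$, positive for $\zeta\ne\tet$, and nondecreasing along rays from $\tet$. Hence these $\zeta$ tend to $\tet$ as $\delta\to0$. We conclude by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Proposition \ref{p:constr}, applied to $\sigma^0=(S-m)/(M-m)$, gives the first inequality.

\step{Smoothing of $\sigma$ and the upper bound}
Let $o$ minimize $S$ on $\overline\Om$. For $\tet\in\Om$, the function $S$ increases strictly along $(o,\tet]\subset\Om$. For $m<s\le S(\tet)$ let $\zeta_s(\tet)$ be the point of this segment where $S=s$; it is continuous in $(s,\tet)$.

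Given $\sigma\in\Sigma$, put $\Psi_\tet(s)=\sigma(\zeta_s(\tet))$, extended by $0$ for $s\le m$ and by $\sigma(\tet)$ for $s>S(\tet)$. This function of $s$ is nondecreasing, and just below $S(\tet)$ it agrees with the local representative of $\sigma$ at $\tet$. As $\sigma$ is locally constant on the level sets of $S$,
\begin{equation}\label{e:loc}
\tet\mapsto\Psi_\tet(s)\ \text{ is constant on each connected subset of }\Om\cap\{S>s\}.
\end{equation}
Let $k$ be a smooth probability density supported in $[1,2]$. Set $k_\delta=\delta^{-1}k(\cdot/\delta)$ and $\sigma_\delta(\tet)=(\Psi_\tet*k_\delta)(S(\tet))$. On a ball in $\Om$ around $\tet_0$ on which $S$ oscillates by less than $\delta$, property \eqref{e:loc} gives $\sigma_\delta=(\Psi_{\tet_0}*k_\delta)\circ S$. So $\sigma_\delta\in\Sigma$ has smooth local representatives, with second derivatives bounded by $\|k_\delta''\|_{L^1}$. Moreover $\sigma'_\delta\to\sigma'$ wherever $\sigma'$ exists.

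For fixed $\eps,\delta\in(0,1)$, Proposition \ref{p:constr} applies to $(1-\eps)\sigma_\delta+\eps\sigma^0$ when $L$ is large. Hence
\[\limsup_{L\to\infty}L(\Pi^*-\Pi_L)\le\int_\Om\frac{f\,d\tet}{(1-\eps)\sigma_\delta'+\eps/(M-m)} .\]
Letting $\delta\to0$, then $\eps\to0$, and minimizing over $\sigma$, we find that the upper limit is at most $\Gamma$.

\step{Limits of distributions with a small loss}
In any mechanism the loss on an agent is
\[S(\tet)-P=E(\tet,x)+q,\]
where $E(\tet,x)=S(\tet)-\tet\cdot x+C(x)\ge0$ and $q=\tet\cdot x-t=w+\beta y\ge0$. Take a sequence $L\to\infty$, distributions $h_L$ on $\Om\times[1,e^L]$ and mechanisms such that
\[L\int(E+q)\,dh_L\longrightarrow\gamma<\infty .\]
Put $z=(\log\beta)/L$. Along a subsequence, the laws of $(\tet,z)$ converge weakly to a measure $\mu$ on $\overline\Om\times[0,1]$. We may also assume that the first marginals of $Lq\,h_L$ converge weakly to a measure $\omega$ on $\overline\Om$, of mass at most $\gamma$. We shall find $\sigma\in\Sigma$ such that
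\begin{equation}\label{e:goal}
z=\sigma(\tet)\quad\mu\text{-a.e.},\qquad \gamma\ge\int_\Om\frac f{\sigma'}\,d\tet .
\end{equation}

For $\tet\in\Om$ let $Z(\tet)=\{z:(\tet,z)\in\operatorname{supp}\mu\}$. This set is nonempty because $f>0$ almost everywhere, and we define $\sigma(\tet)=\min Z(\tet)$. The agents with $E+q>L^{-1/2}$ have vanishing mass. So for each $z\in Z(\tet)$ there are agents such that
\begin{equation}\label{e:approx}
(\tet_L,z_L)\to(\tet,z),\qquad 0\le w_L\le q_L\to0,\qquad x_L\to\nabla S(\tet).
\end{equation}
The last limit follows from $E(\tet_L,x_L)\to0$, since $C$ is superlinear and strictly convex.

\step{The aversion follows the surplus}
Let $z\in Z(\tet)$ and $z'\in Z(\tet')$ with $z'<z$, and approximate both points as in \eqref{e:approx}. For large $L$ we have $\beta_L'y_L\le\beta_Ly_L\le q_L$. So (IC) gives
\[w'_L\ge q_L+(\tet'_L-\tet_L)\cdot x_L-\beta'_Ly_L\ge(\tet_L'-\tet_L)\cdot x_L ,\]
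and in the limit $(\tet'-\tet)\cdot\nabla S(\tet)\le0$. In other words,
\begin{equation}\label{e:rp}
(\tet'-\tet)\cdot\nabla S(\tet)>0\quad\Longrightarrow\quad\max Z(\tet)\le\min Z(\tet').
\end{equation}

We chain these inequalities, as in the theory of revealed preference \cite{Sam}. The functions $(S,\tet_2,\dots,\tet_d)$ are $C^1$ coordinates on $\Om$. Let $O\subset\Om$ be an open box in these coordinates, and take $\tet,\tet'\in O$ with $S(\tet)<S(\tet')$. The coordinate segment between them is a $C^1$ curve along which $S$ has a constant positive derivative. Applying \eqref{e:rp} to consecutive points of a fine subdivision gives $\max Z(\tet)\le\min Z(\tet')$. Since $\operatorname{supp}\mu$ is closed, it follows that
\[\sigma(\tet')=\sup\{z:\ z\in Z(\tet),\ \tet\in O,\ S(\tet)<S(\tet')\}.\]
So $\sigma=\psi\circ S$ on $O$ with $\psi$ nondecreasing, and $Z(\tet)$ is a single point unless $\psi$ jumps at $S(\tet)$. Thus $\sigma\in\Sigma$, and the first part of \eqref{e:goal} holds.

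\step{A convex threshold of aversion}
Fix $a>0$ and closed cubes $V\subset\operatorname{int}V'$, with edges parallel to the axes and $V'\subset\Om\cap\{\partial_1S>a\}$. Let $\mathcal M_L$ be the set of contracts of the $L$-th mechanism with $x_1\ge a$. Define
\[B_L(\tet)=\inf\{\beta\ge0:\ \tet\cdot x-\beta y-t\le0\ \text{ for all }(x,y,t)\in\mathcal M_L\}\in[0,\infty]\]
and $\sigma_L=(\log B_L)/L$. The function $B_L$ is convex and nondecreasing in each coordinate.

Let $\tet\in V'$, take $r>0$ small and put $\tet^\pm=\tet\pm r(1,\dots,1)$. Approximate $(\tet^\pm,\sigma(\tet^\pm))$ by agents $(\tet^\pm_L,\beta^\pm_L)$ as in \eqref{e:approx}, and take $L$ large. Every contract in $\mathcal M_L$ gives $(\tet,\beta_L^+)$ a utility of at most $w_L^+-ar/2<0$. The contract of $(\tet^-_L,\beta^-_L)$ belongs to $\mathcal M_L$ and gives $(\tet,\beta_L^-)$ a positive utility. Hence
\[\beta_L^-\le B_L(\tet)\le\beta^+_L .\]
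It follows that $\sigma_L\to\sigma$ at the continuity points of $\sigma$ in $V'$, hence almost everywhere there. The same bounds at the lowest and highest corners of $V'$ show that $0\le\sigma_L\le1$ on $V'$ for large $L$. So the nonnegative measures $\partial_1\sigma_L$ converge weakly to the measure $\partial_1\sigma$ in the interior of $V'$, and
\begin{equation}\label{e:weak}
\limsup_{L\to\infty}\int_V\partial_1\sigma_L\,d\tet\le\partial_1\sigma(V).
\end{equation}

\step{A small loss forces a steep threshold}
Let $W_L$ be the set of agents with $\tet\in V$ whose contract is in $\mathcal M_L$. Take $(\tet,\beta)\in W_L$, with its values $w,y,q$. For small $r>0$ put $\beta'=B_L(\tet+re_1)$, where $e_1$ is the first basis vector. Every contract in $\mathcal M_L$ gives at most $w$ to $(\tet,\beta)$, and at most $-ar$ to $(\tet,\beta')$. Utilities are affine in the aversion, so
\[B_L(\tet)\le\frac{ar\beta+w\beta'}{ar+w} .\]
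For the agent's own contract, the second bound reads $\beta'y\ge q+ar$. Hence $y>0$, $q>0$ and $\beta/\beta'\le(q-w)/(q+ar)$. Substituting, we get
\[\frac{B_L(\tet)}{B_L(\tet+re_1)}\le\frac{ar(q-w)+w(q+ar)}{(ar+w)(q+ar)}=\frac q{q+ar} .\]
Letting $r\to0$ yields $\partial_1\sigma_L(\tet)\ge a/(Lq)$ for $h_L$-almost every agent in $W_L$.

\step{The lower bound}
The first marginal of $h_L$ is $f$, so the Cauchy--Schwarz inequality gives
\begin{align*}
\Big(\int_{W_L}\frac{dh_L}{\sqrt f}\Big)^2&\le\int_{W_L}Lq\,dh_L\,\int_{W_L}\frac{dh_L}{Lqf}\\
&\le\frac1a\int_{\{\tet\in V\}}Lq\,dh_L\,\int_V\partial_1\sigma_L\,d\tet .
\end{align*}
The function $E$ is bounded away from zero on $\{\tet\in V,\ x_1\le a\}$, so the set $\{\tet\in V\}\setminus W_L$ has vanishing mass. Since $\int_{\{\tet\in V\}}f^{-1}dh_L=|V|$, the left side tends to $(\int_V\sqrt f\,)^2$. With \eqref{e:weak} we obtain
\[a\Big(\int_V\sqrt f\,d\tet\Big)^2\le\omega(V)\ \partial_1\sigma(V).\]
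The absolutely continuous part of $\partial_1\sigma$ has density $\sigma'\,\partial_1S$. Divide by $|V|^2$, shrink $V$ to its centre $\tet$, and then let $a\uparrow\partial_1S(\tet)$. Lebesgue's differentiation theorem gives $f\le\sigma'\,d\omega/d\tet$ almost everywhere. This proves \eqref{e:goal}.

Now choose the sequence so that $\gamma=\liminf_LL(\Pi^*-\Pi_L)$. By \eqref{e:goal} and the upper bound, $\Gamma\le\int f/\sigma'\le\gamma\le\Gamma$. So the limit is $\Gamma$ and the infimum defining $\Gamma$ is attained. It is positive because $\sigma'<\infty$ almost everywhere.

\step{The connected case}
The map $\zeta_s$ sends $\Om\cap\{S>s\}$ onto $\Om\cap\{S=s\}$. If the former sets are connected, \eqref{e:loc} shows that each $\sigma\in\Sigma$ is $\psi\circ S$ for a single nondecreasing $\psi:(m,M)\to[0,1]$. As $\int\psi'\le1$, the Cauchy--Schwarz inequality gives
\[\int_\Om\frac f{\sigma'}\,d\tet=\int_m^M\frac p{\psi'}\,ds\ge\Big(\int_m^M\sqrt p\,ds\Big)^2 .\]
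Equality holds exactly when $\int\psi'=1$ and $\psi'$ is proportional to $\sqrt p$, that is, when $\psi=\psi^*$. This proves the formula for $\Gamma$.

Finally, if $\Pi_R(h_L)=\Pi_L-o(1/L)$, we can choose mechanisms with $\gamma=\Gamma$. By \eqref{e:goal}, every subsequential limit $\mu$ is then carried by the graph of the continuous function $\psi^*\circ S$. This is the last assertion.
\end{proof}

\section{Summary and final comments}\label{s:conc}

Under the standing assumptions, the profitable distributions found in \cite{LS} are typical in total variation, even with both marginals prescribed, provided that the aversion is not constant. This is compatible with the negative results for independent \cite{LS} or monotonically dependent \cite{Y1} aversions. A small change in total variation can create a strong dependence within a small group of agents, and the proof uses only such a group. We make no claim of genericity in finer topologies, and we do not characterize all profitable distributions.

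The size of the gain is governed by the spread. Doubling the profit requires aversions that differ by a factor of at least $e^4$, whatever the number of characteristics. The examples showing that $1+L/4$ is optimal use costs close to a capacity constraint, so the best factor for a fixed cost, such as the quadratic one, may be smaller. When the spread grows, suitable distributions give the seller almost the whole surplus. On a straight rectangle the best ones have a unique limiting shape, in which the rescaled logarithm of the aversion depends on the type only through its first-best surplus.

\end{document}
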